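# Sub-Nyquist Sampling of Cyclic Polyspectra: The Landau Rate of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive radio needs the statistics of a wideband signal rather than its waveform, and these statistics survive sampling far below the Landau rate. In this work, we find the minimal sampling rate for statistics of every order $k$. We first attach a critical rate to each compact polyspectral support. Below it, no linear front end is stable on any neighborhood of the support. Above it, pointwise sampling suffices, and one arbitrarily small perturbation of a uniform clock serves all orders and all supports at once. Next, we show that for transmissions of bandwidth at most $B$, the critical rate is exactly the $k$th root of the volume of the support, once this root reaches $24B$. Landau's sum of bandwidths is thus replaced by their $\ell^k$ norm. In the same range, blind recovery of $N$ sparse transmissions has minimal rate $2B(2N)^{1/k}$. For the cyclic spectrum, the minimal blind rates are $2\sqrt{Bf_{\rm Landau}}$ for $N\ge8$ sparse transmissions, and $2\sqrt{B(f_{\rm Nyq}-B)}$ without sparsity when $f_{\rm Nyq}\ge17B$.

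## I. Introduction

Feature detectors recognize a transmission by the periodicity of its statistics. The cyclic spectrum separates it from stationary noise. Higher order cumulants also remove Gaussian interference, and they reveal the carriers of modulations such as QPSK, which have no carrier feature of second order [1]. A receiver that needs only these statistics should be able to sample more slowly than one that reconstructs the signal.

For the signal itself the limits are classical. Landau [2] showed that stable recovery requires a rate equal to the measure of the occupied spectrum. Mishali and Eldar [3] showed that unknown band locations double this rate, up to the Nyquist rate.

Cohen and Eldar [4] asked for the corresponding limit for the cyclic spectrum. They considered multicoset sampling and the modulated wideband converter (MWC) [5]. Using the fact that each transmission occupies four diamonds of the bifrequency plane, they obtained $4/5$ of the Nyquist rate in general and $8/5$ of the Landau rate for sparse signals. These are sufficient rates, with no matching converse. They also noted that some modulations call for higher orders.

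Other works treat related models. Compression limits for stationary covariances are found in [6], and third order statistics of stationary signals are reconstructed in [7]. Cyclic cumulants at prescribed lags are estimated from random samples in [8]. Sparse covariance matrices are sketched in [9], within a logarithmic factor of the square root of the number of unknowns.

Counting suggests an answer for every order. Sampling at rate $D$ yields $D^k$ cumulants per unit volume, so $D^k$ should exceed the volume of the polyspectral support. However, these measurements form a tensor power of a single sampler, and counting can fail for tensor products already when $k=2$ [10]. A point sampler is more constrained still, since each sample has one free parameter.

We resolve both difficulties and obtain the following results.

- **An optimal universal sampler.** For every order and every compact support, pointwise sampling attains the best rate of any linear front end. One sampling set of each density does so for all orders and supports simultaneously (Theorem 1).
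- **A volume law of every order.** For multiband supports, counting gives the exact rate above a threshold that does not depend on $k$ (Theorems 2 and 3).
- **Minimal rates.** We give closed forms for known bands, unknown bands and non sparse signals (Theorem 4). At $k=1$ they reduce to the rates of [2] and [3], and at $k=2$ they answer the question of [4].

Several earlier ideas enter the proofs. The limiting construction of a universal set follows Olevskii and Ulanovskii [11], who treated recovery of the signal itself. Lemma 3 adapts the stationarity argument of Ådlandsvik, Nenashev, and Blomenhofer and Casarotti [12], and its subspace criterion parallels a theorem of Crawley-Boevey [13]. Lemma 5 uses a dimension count in the manner of Schofield [14]. Independence of products of two generic vectors is dual to bipartite rigidity [15]. Filling a volume two factors at a time is suggested by the symplectic packings of Buse and Hind [16].

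Section II sets out the model and Section III the samplers. Section IV identifies the critical rate, Section V computes it, and Section VI derives the minimal rates.

## II. Multiband Model and Its Polyspectra

### A. Multiband Model

Fix an order $k\ge2$, and let
$$x(t)=\sum_{i=1}^{N}s_i(t)+\zeta(t),\tag{1}$$
where the summands are independent, real and of zero mean. Each is a bounded continuous function of $t$ with values in $L^k$ of the probability space.

The transmission $s_i$ is bandlimited to $S_i=I_i\cup(-I_i)$. That is, $\int s_i\varphi=0$ for every Schwartz function $\varphi$ whose Fourier transform is supported off $S_i$. Here $I_i\subset[0,f_{\rm Nyq}/2]$ is a closed interval of length $B_i$, with $0<B_i\le B\le f_{\rm Nyq}/2$. Bands may overlap.

The noise $\zeta$ is stationary, Gaussian and bandlimited to $|f|\le f_{\rm Nyq}/2$. Its spectrum and power are unknown. We write $f_{\rm Landau}=2NB$.

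### B. Cyclic Polyspectra

Let $c_x(t_1,\dots,t_k)$ be the joint cumulant of $x(t_1),\dots,x(t_k)$. For a cyclostationary signal, its Fourier transform lies on hyperplanes $f_1+\dots+f_k=\alpha$, where it gives the cyclic polyspectra [1]. The case $k=2$ is the cyclic spectrum.

For compact $\Omega\subset\mathbb R^k$, let $\mathcal B_\Omega$ be the space of bounded continuous functions whose Fourier transform is supported in $\Omega$. We write $\|\cdot\|$ for the supremum norm and $e(u)=\exp(2\pi\sqrt{-1}\,u)$. By Bernstein's inequality, the unit ball of $\mathcal B_\Omega$ is uniformly Lipschitz, and so is compact under locally uniform convergence.

Cumulants are multilinear and add over independent summands. Hence $c_x\in\mathcal B_\Omega$ with
$$\Omega=\Delta\cup\bigcup_i S_i^{\,k}.\tag{2}$$
The noise contributes $\Delta=\{(f,-f):|f|\le f_{\rm Nyq}/2\}$ when $k=2$, and $\Delta=\emptyset$ otherwise. For $k=2$, the set $S_i^2$ consists of the four diamonds of [4], in other coordinates.

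### C. Goal

Let $y_n$ and $y'_n$ be the samples of $x$ and $x'$. A sampler is *stable of order $k$* on a class of signals if, for some $C$ and all $x,x'$ in the class,
$$\|c_x-c_{x'}\|\le C\sup_{n_1,\dots,n_k}\big|\operatorname{cum}(y_{n_1},\dots,y_{n_k})-\operatorname{cum}(y'_{n_1},\dots,y'_{n_k})\big|.\tag{3}$$
We seek the infimum $f_{\min}$ of the rates of such samplers. As in the recovery analysis of [4], the prior information is the band structure. Nothing is assumed about the modulations or the cyclic frequencies.

## III. Sub-Nyquist Sampling

### A. Linear Samplers

A *linear sampler* outputs $y_n=\int x\,d\mu_n$ at times $t_n$, $n\in\mathbb Z$, where the real measures $\mu_n$ satisfy
$$\sup_n|\mu_n|(\mathbb R)<\infty,\qquad \lim_{R\to\infty}\sup_n|\mu_n|\{t:|t-t_n|>R\}=0.\tag{4}$$
Its *rate* is the lower Beurling density of the $t_n$, counted with multiplicity. This covers point samplers, for which $\mu_n=\delta_{t_n}$. It also covers the MWC and other banks of bounded mixers and integrable filters, periodic or not.

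For $\mathbf n\in\mathbb Z^k$, put $F[\mathbf n]=\int F\,d\mu_{n_1}\cdots d\mu_{n_k}$. The cumulants of the samples are the numbers $c_x[\mathbf n]$. The sampler is *stable for $\Omega$* if $\|F\|\le C\sup_{\mathbf n}|F[\mathbf n]|$ on $\mathcal B_\Omega$.

### B. Multicoset Sampling

A multicoset set has the form $\Lambda=\mathcal C+P\mathbb Z$, where $\mathcal C$ is a finite set of real delays. Let $\Gamma=\Lambda_1\times\dots\times\Lambda_k$ be a product of such sets, with periods $P_j$, and let $\mathcal L=\prod_jP_j^{-1}\mathbb Z$.

We say that $\Gamma$ *resolves* $\Omega$ if it is not contained in the zero set of any nonzero trigonometric polynomial whose frequencies lie in $\Omega$ and in a single coset of $\mathcal L$.

**Lemma 1.** *If $\Gamma$ resolves the compact set $\Omega$, then:*

*(a) $\|F\|\le C\sup_\Gamma|F|$ for some $C$ and all $F\in\mathcal B_\Omega$.*

*(b) For each $\eta>0$ there is $R$ such that $|F(\mathbf t)|\le\eta\|F\|$ whenever $F\in\mathcal B_\Omega$ vanishes on $\Gamma\cap(\mathbf t+[-R,R]^k)$.*

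*Proof.* Suppose that $F\in\mathcal B_\Omega$ vanishes on $\Gamma$. For every vector $\mathbf c$ of delays, Poisson summation gives the identity of distributions
$$\sum_{\gamma\in\mathcal L}e(\gamma\cdot\mathbf c)\,\hat F(\xi+\gamma)=0.$$
Near a given $\xi_0$, only the finitely many $\gamma$ with $\xi_0+\gamma\in\Omega$ contribute. The corresponding columns of the matrix $(e(\gamma\cdot\mathbf c))$ are independent by hypothesis. Each of these distributions therefore vanishes near $\xi_0$, and so $F=0$.

If (a) or (b) failed, we could normalize a sequence of counterexamples, translate them by periods and take a locally uniform limit. This would be a nonzero element of $\mathcal B_\Omega$ vanishing on $\Gamma$. ∎

By (a), resolving $\Omega$ does not depend on which periods are used to describe $\Gamma$. For fixed periods and numbers of delays, it is a full rank condition on finitely many matrices that are analytic in the delays. So *if it holds for one choice of delays, it holds for almost every choice*. The same is true under the constraint $\Lambda_1=\dots=\Lambda_k$.

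## IV. Polyspectrum Reconstruction

### A. Relation between Samples and Tensor Patterns

A *pattern* is a finite set $E\subset\mathbb Z^k$. It is *independent in dimensions* $(m_1,\dots,m_k)$ if there are vectors $a^{(j)}_l\in\mathbb C^{m_j}$ for which the tensors
$$a^{(1)}_{l_1}\otimes\dots\otimes a^{(k)}_{l_k},\qquad \mathbf l\in E,$$
are linearly independent. These tensors are columns of a Kronecker product of $k$ sensing matrices.

To *refine* axis $j$ by $p$ is to replace each index $l$ on that axis by the indices $pl,\dots,pl+p-1$. Tensoring the vectors with a basis of $\mathbb C^p$ shows that refinement preserves independence, with $m_j$ replaced by $pm_j$.

Let $Q_h(E)$ be the union of the pixels $h(\mathbf l+[0,1)^k)$, $\mathbf l\in E$. The *critical rate* of a compact set $\Omega$ is
$$\rho(\Omega)=\inf\{hm:\ \Omega\subset\operatorname{int}Q_h(E),\ E\text{ independent in dimensions }(m,\dots,m)\}.\tag{5}$$
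Independence forces $|E|\le m^k$, so
$$\rho(\Omega)\ge|\Omega|^{1/k}.\tag{6}$$
We write $E_h(\Omega)$ for the pattern of pixels whose closures meet $\Omega$. Their union contains $\Omega$ in its interior and lies in $\Omega+[-h,h]^k$.

**Theorem 1.** *Let $D>0$.*

*(a) If $D<\rho(\Omega)$, no linear sampler of rate $D$ is stable for any compact neighborhood of $\Omega$.*

*(b) If $D>\rho(\Omega)$, then for every large $M$, almost every multicoset sampler with $M$ delays and period $M/D$ is stable for $\Omega$.*

*(c) For every $\varepsilon>0$ there is a point sampler with $|t_n-n/D|\le\varepsilon$ that is stable for every compact $\Omega\subset\mathbb R^k$ with $\rho(\Omega)<D$, for all $k$.*

By (5), if $\rho(\Omega)<D$, then the same inequality holds for some compact neighborhood of $\Omega$. Thus (a) and (b) match. We prove the three parts in turn.

### B. Necessity of the Critical Rate

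Write $F^{\rm sym}$ for the sum of $F$ over all permutations of its arguments. Since $\|F^{\rm sym}\|\le k!\|F\|$, the next lemma implies Theorem 1(a).

**Lemma 2.** *Let a linear sampler have rate $D<\rho(\Omega)$, and let $\delta>0$. There are functions $F_T$ such that, as $T\to\infty$,*
$$\sup_{\mathbf n}|F_T[\mathbf n]|\to0,\qquad\liminf\|F_T^{\rm sym}\|\ge3^{-k}.$$
*Each $F_T$ is a finite sum of products $u_1(t_1)\cdots u_k(t_k)$ of Schwartz functions. Each product has its spectrum in $\mathbf f+[-\delta,\delta]^k$ for some $\mathbf f\in\Omega$.*

*Proof.* Choose $\varepsilon>0$ with $(D+\varepsilon)(1+2\varepsilon)<\rho(\Omega)$, and put $m=\lfloor(D+\varepsilon)(1+2\varepsilon)T\rfloor$. There are $k$ disjoint half-open intervals $J_j$ of length $(1+2\varepsilon)T$, each containing at most $m$ sampling times. Otherwise, cutting any long interval into such pieces would give a lower density of at least $D+\varepsilon$.

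Let $J'_j$ be the closed middle part of $J_j$, of length $T$. Take an even Schwartz function $\psi\ge0$ with integral one and spectrum in $[-\delta/2,\delta/2]$, and put $w_j=\psi*1_{J'_j}$. Then $0\le w_j\le1$, and $w_j\ge1/3$ on $J'_j$ for large $T$. Also $w_j=o(1)$ uniformly at distance at least $\varepsilon T/2$ from $J'_j$. By (4), $\int w_j\,d|\mu_n|=o(1)$ uniformly over $t_n\notin J_j$.

Since $m/T<\rho(\Omega)$, the pattern $E=E_{1/T}(\Omega)$ is not independent in dimensions $(m,\dots,m)$. Apply this to the vectors
$$a^{(j)}_l=\Big(\int w_j(t)\,e(lt/T)\,d\mu_n(t)\Big)_{n:\,t_n\in J_j},$$
padded with zeros. We obtain $G(\mathbf t)=\sum_{\mathbf l\in E}g_{\mathbf l}\,e(\mathbf l\cdot\mathbf t/T)$, with $\|G\|=1$, such that
$$F_T(\mathbf t)=G(\mathbf t)\prod_jw_j(t_j)$$
satisfies $F_T[\mathbf n]=0$ whenever $t_{n_j}\in J_j$ for all $j$. All its other samples are uniformly $o(1)$.

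By periodicity, $|G|=1$ at some point of $\prod_jJ'_j$. There $|F_T|\ge3^{-k}$, while every other term of $F_T^{\rm sym}$ contains a window factor that is $o(1)$. The statement on spectra holds once $1/T\le\delta/2$. ∎

### C. From Sensing Matrices to Point Samples

We now show that arbitrary sensing matrices can be replaced by Vandermonde matrices, one axis at a time, at a vanishing cost in rate.

**Lemma 3.** *Let $V_l$ be subspaces of $W=\mathbb C^\omega$, indexed by a finite set of integers. Suppose that, for an integer $m$,*
$$\sum_l\dim(V_l\cap U)\le m\dim U\quad\text{for every subspace }U\subset W.\tag{7}$$
*Then there are $m+\omega$ points on the unit circle such that no nonzero $g(z)=\sum_lv_lz^l$, with $v_l\in V_l$, vanishes at all of them.*

*Proof.* Let $H$ be the space of these Laurent polynomials, and let $K$ be a countable field over which the $V_l$ are defined. Call a tuple of points on the circle *generic* if it is algebraically independent over $K$.

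For a generic tuple $(Z,z)$ with $|Z|=j$, let $H(Z)$ consist of the elements of $H$ that vanish on $Z$. Put
$$U(Z;z)=\{g(z):g\in H(Z)\}.$$
The ranks of the evaluation matrices are the same at all generic tuples of a given size, so $r_j=\dim U(Z;z)$ depends only on $j$. Clearly $\omega\ge r_0\ge r_1\ge\cdots$. If $r_j=0$, every element of $H(Z)$ has infinitely many zeros, and $H(Z)=0$. It therefore suffices to show that $r_j=r_{j+1}>0$ implies $j<m$, for then $r_{m+\omega}=0$.

Assume that $r_j=r_{j+1}=r>0$. Adding a generic point to $Z$ does not change $U(Z;z)$, so neither does exchanging one point of $Z$. Any two choices of $Z$ are linked by such exchanges through a third choice, algebraically independent of both and of $z$. Hence $U(Z;z)$ does not depend on $Z$.

The space $H$ is invariant under $g(z)\mapsto g(\lambda z)$, so $U(\lambda Z;\lambda z)=U(Z;z)$. Given $z$ and $z'$, take $\lambda=z'/z$ and $Z$ generic over $K(z,z')$. This shows that $U=U(Z;z)$ does not depend on $z$ either.

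Every $g\in H(Z)$ now takes values in $U$ at infinitely many points. It therefore belongs to the space $H_U$ of elements with all coefficients in $U$. By (7), $\dim H_U\le mr$.

Evaluate $H_U$ on a generic set $Z'$ of $j+1$ points. For $z\in Z'$, the subspace $H(Z'\setminus\{z\})$ maps onto $U$ at $z$ and to zero at the other points. The evaluation thus maps onto $U^{j+1}$, and $(j+1)r\le mr$. ∎

**Lemma 4.** *Let $E$ be independent in dimensions $(m,\dots,m)$, let $\Omega'\subset Q_h(E)$ be compact, and let $D'>hm$. There are multicoset sets $\Lambda_1,\dots,\Lambda_k$ whose product resolves $\Omega'$, with a common period $P$ and $M'\le D'P$ delays each.*

*Proof.* We treat the axes in turn. At axis $j$, let $W$ be the tensor product of the current spaces on the other axes. For the points of the current pattern with $j$th coordinate $l$, form the products of their other $k-1$ vectors, and let $V_l\subset W$ be their span.

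These products are independent, and the sum of the spaces $a_l^{(j)}\otimes V_l$ is direct. Since $a^{(j)}_l\otimes(V_l\cap U)\subset\mathbb C^m\otimes U$, condition (7) holds.

Refine axis $j$ by $p_j$. Each $V_l$ is repeated $p_j$ times, so (7) holds with $p_jm$. By Lemma 3, the refined pattern is independent with the other axes unchanged and
$$a_l^{(j)}=(z_1^l,\dots,z_{M_j}^l),\qquad M_j=p_jm+\dim W.$$
Choose $p_j$ so large that $hM_j/p_j\le D'$. Put $P_j=p_j/h$ and $\Lambda_j=\{t:e(t/P_j)\in\{z_1,\dots,z_{M_j}\}\}$.

A coset of $\prod_jP_j^{-1}\mathbb Z$ has exactly one point in each refined pixel. It therefore meets $\Omega'$ only at indices of the final pattern, whose independence shows that $\prod_j\Lambda_j$ resolves $\Omega'$. Finally, pass to the period $P=p_1\cdots p_k/h$ and add delays to equalize their numbers. ∎

### D. A Single Universal Sampler

A receiver must use the same set on all axes. We obtain one by running many different sets in succession. This leaves a small kernel, which then has to vanish because zero sets are invariant under modulation.

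*Proof of Theorem 1(b).* Choose $E,h,m$ in (5) and $D'$ with $hm<D'<D$. Choose $\delta>0$ so that $\Omega'=\Omega+[-\delta,\delta]^k$ lies in $Q_h(E)$.

Put $T=M/D$, and let $\mathcal V$ be the space of trigonometric polynomials with frequencies in $\Omega'\cap T^{-1}\mathbb Z^k$. For $T\ge1$ we have $\dim\mathcal V\le AT^k$, where $A$ depends only on $\Omega'$. Fix $r\ge k$ and $\eta>0$ with
$$A(\eta^2+k^2/r)<\delta^k.$$

By Lemma 4 and the remark after Lemma 1, there are sets $\Lambda^1,\dots,\Lambda^r$, of period $P$ and with $M'$ delays each, such that every product of $k$ distinct ones resolves $\Omega'$. Let $R$ serve all these products in Lemma 1(b).

Cut $[0,T)$ into equal intervals $J_1,\dots,J_r$, and set
$$\Lambda=\bigcup_{a=1}^r(\Lambda^a\cap J_a)+T\mathbb Z.$$
For large $M$, this set has at most $D'T+rM'\le M$ delays.

Let $\mathcal V_0\subset\mathcal V$ be the subspace that vanishes on $\Lambda^k$. Use the normalized $L^2$ norm on $[0,T)^k$, and put
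$$\kappa(\mathbf t)=\max\{|F(\mathbf t)|^2:F\in\mathcal V_0,\ \|F\|_2\le1\}.$$
This equals the sum of the squared moduli of an orthonormal basis of $\mathcal V_0$, so its mean is $\dim\mathcal V_0$. Since $\|F\|^2\le\dim\mathcal V\,\|F\|_2^2$, we have $\kappa\le\dim\mathcal V$ everywhere.

Suppose the coordinates of $\mathbf t$ lie in distinct intervals $J_a$, farther than $R$ from their endpoints. Then Lemma 1(b) gives $\kappa(\mathbf t)\le\eta^2\dim\mathcal V$. The remaining points have relative measure at most $\binom k2/r+2krR/T$, which is at most $k^2/r$ for large $T$. Therefore
$$\dim\mathcal V_0<\delta^kT^k.\tag{8}$$

Now let $1/T\le\delta$. Suppose that a nonzero trigonometric polynomial $G$ vanishes on $\Lambda^k$ and has its frequencies in $\Omega\cap(\xi+T^{-1}\mathbb Z^k)$, where $\xi\in[0,1/T)^k$. The functions
$$G(\mathbf t)\,e\big((\mathbf l/T-\xi)\cdot\mathbf t\big),\qquad\mathbf l\in\mathbb Z^k\cap[0,\delta T]^k,$$
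all lie in $\mathcal V_0$. They are independent, since a product of nonzero trigonometric polynomials is nonzero. There are more than $\delta^kT^k$ of them, contradicting (8).

Hence $\Lambda^k$ resolves $\Omega$. Add delays until there are $M$, and apply Lemma 1 and the remark after it. ∎

*Proof of Theorem 1(c).* List as $\Omega_1,\Omega_2,\dots$ all finite unions of closed rational boxes, in all dimensions, that have critical rate below $D$. By (5), every compact $\Omega$ with $\rho(\Omega)<D$ lies in one of them.

Start with $t_n=n/D$ and $M_0=1$. At step $\nu$, take a large multiple $M_\nu$ of $M_{\nu-1}$. By (b), we can make the sampler stable for $\Omega_\nu$ by moving each $t_n$ by at most a prescribed $\varepsilon_\nu>0$, while keeping $t_{n+M_\nu}=t_n+M_\nu/D$.

By Bernstein's inequality, this stability survives all further displacements of size at most some $\eta_\nu>0$. With $\varepsilon_\nu=2^{-\nu}\min(\varepsilon,\eta_1,\dots,\eta_{\nu-1})$, the times converge to the required sampler. ∎

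## V. Recovery Conditions

It remains to compute $\rho$. Let $E^{(p)}$ denote the refinement of $E$ by $p$ on every axis. For positive reals $m_j$, we say that $E$ *fits* $\mathbf m=(m_1,\dots,m_k)$ if, for every $\varepsilon>0$, some $E^{(p)}$ is independent in dimensions $\lfloor(1+\varepsilon)pm_j\rfloor$.

If $p$ works, so do its multiples. Hence $E$ fits $\mathbf m$ if and only if $E^{(p)}$ fits $p\mathbf m$. Fitting is preserved by taking subsets, relabeling indices, increasing $\mathbf m$ and taking limits in $\mathbf m$. If $E_h(\Omega)$ fits $(m,\dots,m)$, then $\rho(\Omega)\le hm$.

### A. Two Factors

**Lemma 5.** *Let $E\subset\mathbb Z^2$ satisfy $|E|\le mn$. Suppose that at most $\alpha n$ points share a first coordinate and at most $\beta m$ share a second coordinate, where $\alpha,\beta>0$ and $\alpha+\beta\le1$. Then $E$ fits $(m,n)$.*

*Proof.* By approximation from above and refinement, we may take $m$ and $n$ to be integers. Assign vectors $b_1,\dots,b_L\in\mathbb C^n$ to the second axis, with entries algebraically independent over $\mathbb Q$. The vectors of row $i$, namely the $b_l$ with $(i,l)\in E$, are independent. Let $V_i$ be their span.

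It suffices to prove (7). Lemma 3, applied after refining the first axis and followed by refinement of the second, then makes $E^{(p)}$ independent in dimensions $(pm+n,pn)$ for every $p$.

Condition (7) is clear for $U=0$ and $U=\mathbb C^n$. Otherwise, let $u=\dim U$ and $v=n-u$. Write $U=\ker\Pi$, where the $v\times n$ matrix $\Pi$ consists of an identity block and $uv$ other entries. Each $b_l$ is a polynomial in $\Pi b_l$, the entries of $\Pi$, and $u$ of its own coordinates. The entries of all the $\Pi b_l$ therefore generate a field of transcendence degree at least $Lv-uv$.

Adjoin $\Pi b_1,\Pi b_2,\dots$ to $\mathbb Q$ in order, and let the $l$th step raise the transcendence degree by $v-g_l$. Then $g_l\ge0$ and $\sum_lg_l\le uv$.

Put $u_i=\dim(V_i\cap U)$ and $v_i=\dim\Pi V_i$. Exactly $u_i$ of the projected vectors of row $i$ are combinations of earlier ones in that row. Each lies in a space of dimension at most $v_i$ defined over the field already constructed, so it has $g_l\ge v-v_i$. Every $l$ occurs in at most $\beta m$ rows. Thus $\sum_iu_i(v-v_i)\le\beta m\,uv$. With $x_i=u_i/u$ and $y_i=v_i/v$, this reads
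$$\sum_ix_i(1-y_i)\le\beta m.\tag{9}$$

We have $ux_i+vy_i\le\alpha n$, and $(ux_i+vy_i)(vx_i+uy_i)\ge n^2x_iy_i$ by the Cauchy–Schwarz inequality. Hence
$$x_iy_i\le\alpha(vx_i+uy_i)/n.$$
Let $X=\sum_ix_i$ and $Y=\sum_iy_i$, so that $uX+vY=|E|\le mn$. If $X>m$, then $Y<X$, and (9) gives
$$\beta m\ge X-\alpha(vX+uY)/n>(1-\alpha)X>\beta m.$$
This is impossible. So $X\le m$, which is (7). ∎

### B. Any Number of Factors

The count above does not extend to more factors, because products of generic vectors are not generic. We use instead two operations that lose no volume.

**Lemma 6.** *Let $E$ be the union of patterns $E_a$.*

*(a) Suppose the $E_a$ have disjoint projections on the last axis, and $E_a$ fits $(m_1,\dots,m_{k-1},t_a)$. Then $E$ fits $(m_1,\dots,m_{k-1},\sum_at_a)$.*

*(b) Suppose the $E_a$ have disjoint projections on every axis, and $E_a$ fits $(m_1,\dots,m_{k-2},s_a,1)$. If $\sum_as_a\le mt$ and $s_a/m+1/t\le1$ for all $a$, then $E$ fits $(m_1,\dots,m_{k-2},m,t)$.*

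*Proof.* Fix $\varepsilon$ and a refinement $p$ that serves all the parts.

(a) Independence of each part is a nonempty Zariski open condition on the vectors of the first $k-1$ axes. One choice of these vectors therefore serves all parts. On the last axis, place the vectors of different parts in complementary subspaces.

(b) Put $p'=(1+\varepsilon)p$. Consider the planar pattern made of rectangles of sizes $\lfloor p's_a\rfloor\times\lfloor p'\rfloor$, with disjoint projections on both axes. It fits $(p'm,p't)$ by Lemma 5, with $\alpha=1/t$ and $\beta=1-1/t$.

For some $q$ there are consequently linear maps $A_a$ and $A'_a$, defined on spaces of dimensions $q\lfloor p's_a\rfloor$ and $q\lfloor p'\rfloor$, such that
$$(X_a)_a\longmapsto\sum_a(A_a\otimes A'_a)X_a$$
is injective. Their two target spaces have dimensions at most $(1+\varepsilon)qp'm$ and $(1+\varepsilon)qp't$. Apply $A_a$ and $A'_a$ to the vectors on the last two axes of $E_a^{(pq)}$. The resulting tensors are independent, and $\varepsilon$ was arbitrary. ∎

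A *layer* of a pattern is the set of its points with a given last coordinate. We call $E$ *$d$-clustered* if it is a union of clusters with the following properties:

1. Different clusters have disjoint projections on every axis.
2. Each cluster has at most $d$ layers.
3. Each layer takes at most $d$ values on every axis.

**Theorem 2.** *Let $k\ge2$, and let $E\subset\mathbb Z^k$ be $d$-clustered. If $m\ge6d$, $m'\ge2d$ and $|E|\le m^{k-1}m'$, then $E$ fits $(m,\dots,m,m')$.*

*Proof.* We use induction on $k$. The case $k=2$ follows from Lemma 5 with $\alpha=\beta=1/2$.

Let $k\ge3$. By approximation from above and refinement, which scales $d$, $m$ and $m'$ together, we may assume that $m$ and $m'/2$ are integers. Add one-point clusters until $|E|=m^{k-1}m'$. Every layer has at most $w=d^{k-1}$ points, and $w/m^{k-1}\le1/36$.

Distribute the layers among $m'/2\ge d$ classes, one cluster at a time. Give the largest layer of the cluster to the currently smallest class, the second largest to the second smallest, and so on. This rule preserves the property that class sizes differ by at most $w$.

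The mean final size is $2m^{k-1}$. Each class therefore has $tm^{k-1}$ points, for some $t$ with $|t-2|\le1/36$, and these numbers $t$ sum to $m'$. By Lemma 6(a), it suffices to show that such a class fits $(m,\dots,m,t)$.

The layers of a class come from different clusters, so they have disjoint projections on every axis. Distribute them among five groups, always adding to the smallest group. Write the group sizes as $s_am^{k-2}$. Then $\sum_as_a=mt$ and $|s_a/m-t/5|\le1/36$, so
$$\frac{11}{30}\le\frac{s_a}m\le\frac{13}{30}.$$
In particular, $s_a\ge2d$.

Deleting the last coordinate turns group $a$ into a $d$-clustered pattern in $\mathbb Z^{k-1}$, whose clusters are the former layers. By induction, it fits $(m,\dots,m,s_a)$. The group itself then fits $(m,\dots,m,s_a,1)$: after refinement by $p$, give the $p$ last indices arising from each layer the standard basis of $\mathbb C^p$.

Finally, $s_a/m+1/t\le13/30+36/71<1$, and Lemma 6(b) applies. ∎

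### C. The Volume Law

Call $\Omega$ *$B$-local* if $\big||f_i|-|f_j|\big|\le B$ for all $\mathbf f\in\Omega$ and all $i,j$. The sets (2) and their unions are $B$-local. Put $\gamma_2=8$, and $\gamma_k=24$ for $k\ge3$.

**Theorem 3.** *Every compact $B$-local set $\Omega\subset\mathbb R^k$ satisfies*
$$|\Omega|^{1/k}\le\rho(\Omega)\le\max\{|\Omega|^{1/k},\gamma_kB\}.$$

*Proof.* The lower bound is (6). Let $D$ exceed the upper bound, and choose $b>B$ with $\gamma_kb<D$. For small $h$, put $E=E_h(\Omega)$ and $m=D/h$. We show that $E$ fits $(m,\dots,m)$.

As $h\to0$, we have $h^k|E|\to|\Omega|$. Also, every $\mathbf l\in E$ satisfies
$$\big||l_i|-|l_j|\big|\le B/h+2.\tag{10}$$
So, for small $h$, fixing one coordinate leaves at most $4b/h$ values for each other coordinate. When $k=2$ this is at most $m/2$, and Lemma 5 applies.

Let $k\ge3$. Cut the range of $|f_k|$ into cells $[\theta+2b\nu,\theta+2b(\nu+1))$, $\nu\in\mathbb Z$. The volume of the part of $\Omega$ over the even cells is continuous in $\theta$, and a shift by $2b$ exchanges even and odd cells. We can therefore choose $\theta$ so that this volume is $|\Omega|/2$.

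Split $E$ by the parity of the cell containing $h|l_k|$. Each part has at most $(|\Omega|/2+o(1))h^{-k}\le m^k/2$ points.

Within a part, take the points over each cell as a cluster. Cells of equal parity are at least $2b$ apart, and $2b>2B+4h$ for small $h$. By (10), different clusters then have disjoint projections on every axis. Each part is thus $d$-clustered with $d=\lfloor4b/h\rfloor+2$, and $m\ge6d$ for small $h$.

By Theorem 2, each part fits $(m,\dots,m,m/2)$. Lemma 6(a) completes the proof. ∎

## VI. Minimal Sampling Rates

### A. Known Bands and Blind Recovery

**Theorem 4.** *For each of the following classes of signals (1), define $\phi_k$ as shown.*

*(a) Known disjoint bands, with $B=\max_iB_i$:*
$$\phi_k=2\Big(\sum_iB_i^k\Big)^{1/k}.$$

*(b) At most $N$ unknown bands:*
$$\phi_k=2B\big[1+(2N-1)(1-\lambda^k)\big]^{1/k},\qquad\lambda=\max\Big\{0,\ 1-\frac{f_{\rm Nyq}-2B}{2B(2N-1)}\Big\}.$$
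*In the sparse case $2f_{\rm Landau}\le f_{\rm Nyq}$, this is $2B(2N)^{1/k}$.*

*(c) Any number of unknown bands:*
$$\phi_k=2B\Big[1+k\Big(\frac{f_{\rm Nyq}}{2B}-1\Big)\Big]^{1/k}.$$

*Then $\phi_k\le f_{\min}\le\max\{\phi_k,\gamma_kB\}$. In particular, $f_{\min}=\phi_k$ whenever $\phi_k\ge\gamma_kB$. Every rate above the upper bound is achieved by a multicoset sampler, and by the universal sampler of Theorem 1(c).*

*Proof. Volumes.* In case (a), the set (2) has volume $\phi_k^k$.

In case (b), enlarge all bands to length $B$. The difference $c_x-c_{x'}$ has its spectrum in a set (2) built from $2N$ intervals. Order them, and let $g_i$ be the gaps between consecutive left endpoints. The volume is
$$2^k\Big(B^k+\sum_{i=1}^{2N-1}\big[B^k-(B-g_i)_+^k\big]\Big),\qquad\text{where }\sum_ig_i\le f_{\rm Nyq}/2-B.$$
The summand is concave and nondecreasing in $g_i$. The maximum is therefore attained at equal gaps with the largest allowed sum, and it equals $\phi_k^k$.

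In case (c), all spectra lie in the set of $B$-local points of $[-f_{\rm Nyq}/2,f_{\rm Nyq}/2]^k$. Its volume is $2^k[B^k+kB^{k-1}(f_{\rm Nyq}/2-B)]=\phi_k^k$.

*Sufficiency.* Let $D>\max\{\phi_k,\gamma_kB\}$. By Theorem 3, each of these sets has critical rate below $D$, and so does some compact neighborhood of it. In case (b), the positions of the intervals range over a compact set. Finitely many such neighborhoods therefore suffice for every support to lie in one of them. Theorem 1(b) or (c) now gives (3) with a single constant.

*Necessity.* Case (c) follows from case (b) as $N\to\infty$. In cases (a) and (b), take bands for which $\bigcup_iS_i^k$ has volume $\phi_k^k$, and consider a sampler of rate $D<\phi_k$. Shrink every $I_i$ by $\delta$ at both ends, with $\delta$ so small that the volume still exceeds $D^k$. By (6), Lemma 2 applies to the shrunken set.

Take the real or the imaginary part of $F_T^{\rm sym}$, whichever has larger norm. This gives real symmetric functions $F$ whose norms are bounded below and whose samples tend to zero uniformly.

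We can write $F=\sum_iF^{(i)}$, where $F^{(i)}$ is a symmetric tensor over a finite dimensional space of real Schwartz functions bandlimited to $S_i$. By polarization,
$$F^{(i)}(\mathbf t)=\sum_\nu\sigma_\nu\,v_\nu(t_1)\cdots v_\nu(t_k),$$
with real $\sigma_\nu$ and with $v_\nu$ in that space. To contradict (3), it remains to realize $F$ as $c_x-c_{x'}$.

Let $k\ge3$. The $k$th cumulant $\kappa_k(p)$ of a Bernoulli$(p)$ variable is positive for small $p$. It equals $p(1-p)\kappa_{k-1}'(p)$, and $\kappa_{k-1}(0)=\kappa_{k-1}(1)=0$, so it also takes negative values. Hence there are independent bounded centered variables $\xi_\nu$ with any prescribed $k$th cumulants. The transmission $\sum_\nu\xi_\nu v_\nu(t)$ can thus realize either $F^{(i)}$ or $-F^{(i)}$.

In case (a), put all the $F^{(i)}$ in $x$ and take $x'=0$. In case (b), put $F^{(1)},\dots,F^{(N)}$ in $x$ and $-F^{(N+1)},\dots,-F^{(2N)}$ in $x'$.

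Let $k=2$, and let $K_i$ be the stationary covariance with spectral density $1_{S_i}$. For large $C$, both kernels $CK_i\pm F^{(i)}$ are positive semidefinite, so they are covariances of Gaussian transmissions. Use them in place of $\pm F^{(i)}$ above. Cancel each added term $CK_i$ by including it in the noise covariance of the other signal. ∎

At $k=1$, the three formulas become $2\sum_iB_i$, $\min\{2f_{\rm Landau},f_{\rm Nyq}\}$ and $f_{\rm Nyq}$. These are the rates of Landau, of Mishali and Eldar, and of Nyquist. At $k=2$, the minimal rate for blind recovery of the cyclic spectrum is
$$f_{\min}=\begin{cases}2\sqrt{Bf_{\rm Landau}},&\text{for sparse signals with }N\ge8,\\[2pt]2\sqrt{B(f_{\rm Nyq}-B)},&\text{for non sparse signals with }f_{\rm Nyq}\ge17B.\end{cases}$$
The ratios of the rates in [4] to these values are unbounded.

For periodic front ends, the lower bound does not depend on the stability requirement.

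**Corollary 1.** *Suppose that $\mu_{n+M}$ is the translate of $\mu_n$ by $P$, and that $M/P<\phi_k$. Then the class contains two cyclostationary signals with different cumulants of order $k$ whose samples have identical cumulants of order $k$.*

*Proof.* Again it suffices to treat (a) and (b). Let $\Omega=\bigcup_iS_i^k$ have volume $\phi_k^k$. By averaging, some coset $\xi+P^{-1}\mathbb Z^k$ has more than $M^k$ points in the interior of $\Omega$. This is an open condition on $\xi$. We may therefore take $P\xi$ rational, with the $2k$ numbers $\pm\xi_j$ distinct modulo $1/P$.

Some nonzero trigonometric polynomial $G$ with these frequencies has $G[\mathbf n]=0$ on $\{1,\dots,M\}^k$, and hence for all $\mathbf n$. The function $\operatorname{Re}G^{\rm sym}$ is nonzero, because its $2\cdot k!$ terms have frequencies in distinct cosets.

Realize it as $c_x-c_{x'}$ as above, now with periodic $v_\nu$. When $k=2$, take for $K_i$ the sum of $\cos2\pi f(t_1-t_2)$ over the frequencies occurring in $F^{(i)}$. Both signals are then cyclostationary. ∎

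**Corollary 2.** *Suppose that (1) has moments of all orders in the sense of Section II, and that $D>\max\{\phi_2,24B\}$. Then the universal sampler of rate $D$ is stable of every order $k\ge2$. The law of its samples determines the law of $x$ whenever the latter is determined by its moments.*

*Proof.* It suffices to check that $\phi_k\le\phi_2$. In case (a), this is the monotonicity of $\ell^k$ norms. In cases (b) and (c), it follows from $1-\lambda^k\le\frac k2(1-\lambda^2)$ and $1+\frac k2u\le(1+u)^{k/2}$ for $u\ge0$. ∎

### B. Few Transmissions

Some threshold in Theorem 4 is unavoidable. The obstruction is the analog of the two-squares pattern of [10].

**Proposition 1.** *For $k\ge3$ and $N\ge2$ known disjoint bands with $B_1\ge B_2\ge\cdots$,*
$$2(B_1+B_2)\le f_{\min}\le2B_1+2\Big(\sum_{i\ge2}B_i^k\Big)^{1/k}.$$
*In particular, $f_{\min}\to2(B_1+B_2)$ as $k\to\infty$, whatever the number of transmissions.*

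*Proof.* Let $E,h,m$ be admissible in (5). By averaging, for some $\xi\in[0,h)$ the disjoint sets $L_i=\{l:\xi+hl\in S_i\}$ satisfy $h(|L_1|+|L_2|)\ge2(B_1+B_2)$. Both $L_1^k$ and $L_2^k$ lie in $E$, so on each axis the vectors indexed by either set are independent.

If $|L_1|+|L_2|>m$, the two spans share a nonzero vector on every axis. The tensor product of these vectors contradicts the independence of $E$. Hence $\rho\ge2(B_1+B_2)$. The necessity argument of Theorem 4, applied to slightly shrunken bands, transfers this bound to $f_{\min}$.

For the upper bound, we use a theorem of Meir and Moser [17]: cubes of sides $d_1\ge d_2\ge\cdots$ pack, parallel to the axes, into a cube of side $d_1+(\sum_{i\ge2}d_i^k)^{1/k}$.

For small $h$, the pattern $E_h(\Omega)$ is, after relabeling, a union of cubes with disjoint projections and integer sides $2B_i/h+O(1)$. Pack them and round their corners down to integers, which keeps their interiors disjoint. Give each index the standard basis vector of its position. The tensors are then distinct basis vectors. Letting $h\to0$ bounds $\rho$, and Theorem 1 applies. ∎

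### C. Numerical Examples

The table lists exact minimal rates from Theorem 4(c), with no sparsity assumption, for $f_{\rm Nyq}=6.4$ GHz. The first row uses the bandwidth of the first experiment in [4]. For comparison, $4/5$ of the Nyquist rate is $5.12$ GHz.

| Bandwidth $B$ | Order $k$ | $f_{\min}$ |
|---|---|---|
| 80 MHz | 2 | 1.42 GHz |
| 200 kHz | 2 | 71.6 MHz |
| 200 kHz | 3 | 14.5 MHz |
| 200 kHz | 4 | 6.36 MHz |

These rates concern recovery from the exact statistics of the samples, as do the recovery conditions of [4]. Our proofs give no useful bound on the stability constant, the number of channels or the sensing time. The lower bounds refer to the whole class (1), and further prior knowledge, such as the cyclic frequencies, can permit lower rates.

## VII. Conclusion

We identified the critical sampling rate for statistics of every order and every compact support. Linear analog preprocessing cannot lower it, and one slightly perturbed uniform clock works for all orders and supports whose critical rate is below its own. For multiband signals, the rate is the $k$th root of the polyspectral volume whenever this root is at least $24B$, or $8B$ for the cyclic spectrum. Below that threshold Theorem 1 still applies, but we have bounds on the critical rate rather than a closed form. Finding that closed form, and the cost in sensing time of approaching the critical rate, remain open.
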